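# Stability Against Creator Groups: How Much Welfare Must a Per-User Reward Give Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

When content creators act alone, a top-$K$ platform can pay them so that a pure Nash equilibrium always exists and the Price of Anarchy (PoA) is constant. We show that these goals conflict once creators form hidden groups, as in the model of Yu, Yao & Pan (2025). We allow arbitrary finite action sets and relevance scores, and consider all anonymous, nonnegative, per-user rewards that pay nothing for irrelevant content.

With $n$ creators, any such reward that guarantees a pure equilibrium when at most one pair colludes has PoA at least $n/(4K)$. Approximate stability also has a price. Under constant attention, if the PoA is at most $\rho$ and $n\ge48\rho K$, then in some two-group game every pure profile has total regret at least an $\Omega(1/(\rho K))$ fraction of total revenue. For every $\rho\ge3$, an explicit reward matches this fraction up to a factor $O(\log(\rho K))$, whatever the numbers of creators, users and actions. It matches up to a constant when groups have $O(\rho K)$ members. We also give both bounds for general attention scores.

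## 1. Introduction

A recommendation platform wants two things from the way it pays creators. The resulting content should serve users well, and creators should be able to settle on what to produce. For independent creators these aims are compatible. If each is paid her marginal contribution to user welfare, a pure Nash equilibrium (PNE) exists and every equilibrium attains half of the optimum (Vetta, 2002; Yao et al., 2023b).

Many creators, however, belong to agencies that maximize their members' joint income. Yu et al. (2025) added such groups to the Content Creator Competition ($C^3$) game. They proved that the engagement reward has PoA at most $K+1$, for constant attention and temperature at least one. They also noted that a PNE among groups need not exist, and their bound is stated for coarse correlated equilibria. The natural improvement would be a reward that keeps a good welfare guarantee and restores pure equilibria. We ask how far this improvement can go.

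Our setting is their general model with finite action sets. We study *admissible* rewards, which are computed user by user, treat creators anonymously, are nonnegative, and pay nothing at zero relevance. We describe the results here for constant attention.

We first show that exact stability is very expensive. An anonymous per-user reward that guarantees a PNE when at most one pair colludes must have one of two rigid forms. For admissible rewards, both forms give PoA at least $n/(4K)$. Up to a factor of four, the platform can do no better than ignore competition and pay each creator her own relevance score.

Our main result is quantitative. Call a pure profile $\varepsilon$-stable if the gains that the groups can obtain by deviating add up to at most an $\varepsilon$ fraction of all revenue. Let $\varepsilon^*$ be the smallest $\varepsilon$ that admissible rewards with PoA at most $\rho$ can guarantee. For $\rho\ge3$ and $n\ge48\rho K$, we prove
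$$
\frac{c}{\rho K}\ \le\ \varepsilon^*\ \le\ \frac{C\log(\rho K)}{\rho K}.
$$
The logarithm disappears when groups have at most $24\rho K$ members, and the lower bound holds already for such groups. Without groups, $\varepsilon^*=0$. Thus a platform facing groups can make the error arbitrarily small only by showing longer lists or by accepting a weaker welfare guarantee.

## 2. Related Work

The $C^3$ game is due to Yao et al. (2023a). The Shapley mediator (Ben-Porat & Tennenholtz, 2018) and backward rewarding mechanisms (Yao et al., 2023b) guarantee a PNE for individual creators. Our reward in Section 5 has the integral form of the latter; the choice of coefficients and the stability analysis for groups are what we add. Lemma 4.1 is the standard crowding example from utility design (Gairing, 2009; Paccagnan & Marden, 2018), and our PoA upper bounds follow Vetta's argument.

The closest earlier results concern congestion games among coalitions (Hayrapetyan et al., 2006). Linear costs give these games an exact potential (Fotakis et al., 2006). Kuniavsky & Smorodinsky (2011) proved that linearity is necessary for an exact potential, and gave a game with one pair and no PNE. Theorem 4.2 starts from equilibrium existence alone and allows arbitrary anonymous functions of real scores. Its method, combining resources until a matching-pennies cycle appears, is in the tradition of Harks & Klimm (2012) and Gopalakrishnan et al. (2014).

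For weighted players, Chen & Roughgarden (2009) traded approximate stability against cost under one fixed sharing rule. Christodoulou et al. (2020) constructed cost functions without approximate equilibria. Our lower bound must instead defeat every admissible rule that a designer could choose.

General results on approximate pure equilibria have errors that depend on the number of players or actions, or on the dimension (Azrieli & Shmaya, 2013; Liu et al., 2022). Ours has no such dependence, but it controls the sum of regrets rather than each regret. Its halving of the fractional mass in rounds is inspired by partial coloring (Spencer, 1985).

## 3. Preliminary

Fix $n\ge3$, $K\le n$ and the attention scores. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

1. **Basic setups:** An instance has a finitely supported user distribution, a finite action set $\mathcal S_i$ for each creator $i\in[n]$, and a relevance function $\sigma(s_i,x)\in[0,1]$. The function $\sigma$ is unrestricted, so any finite table of scores is allowed.

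2. **User welfare:** The attention scores satisfy $1=r_1\ge\dots\ge r_K\ge0$, with $r_k=0$ for $k>K$. Put $w(j)=r_1+\dots+r_j$. Welfare is $W(s)=\mathbb E_x\sum_k r_k\sigma_{(k)}$, where $\sigma_{(k)}$ is the $k$-th largest score for user $x$. *Constant attention* means $w(j)=\min\{j,K\}$.

3. **Creator utility:** A *reward* is a map $M:[0,1]^n\to\mathbb R^n$ that is anonymous: permuting the scores permutes the payments. Creator $i$ earns $u_i(s)=\mathbb E_xM_i(\sigma(s_1,x),\dots,\sigma(s_n,x))$. Total revenue is $R(s)=\sum_iu_i(s)$.

4. **Groups:** An instance also partitions the creators into groups $\mathcal C_\ell$. Group $\ell$ chooses its members' actions $s_\ell$ and earns $Q_\ell=\sum_{i\in\mathcal C_\ell}u_i$. A PNE is a pure profile at which no group can gain by deviating.

**Definition 3.1** (Admissible reward). A reward is *admissible* if $M_i(\sigma)\ge0$ always, and $M_i(\sigma)=0$ whenever $\sigma_i=0$.

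We assume neither budget balance, monotonicity nor continuity. With uniform tie-breaking, the exposure reward of Yu et al. is admissible. So is their engagement reward once it carries the same indicator $\mathbb I\{\sigma_i>0\}$. Shapley and marginal-contribution rewards are admissible too.

**Definition 3.2** (PoA). A distribution over profiles is a group coarse correlated equilibrium (GCCE) if $\mathbb EQ_\ell(s)\ge\mathbb EQ_\ell(s'_\ell,s_{-\ell})$ for all $\ell$ and $s'_\ell$. We let $\mathrm{PoA}(M)$ be the least $\rho$ with $\max W\le\rho\,\mathbb EW$ for all instances and GCCEs. Restricting to PNEs of instances in which all groups are singletons defines $\mathrm{PoA}_1(M)\le\mathrm{PoA}(M)$.

**Definition 3.3** (Instability). The *total regret* of a pure profile is
$$
\mathrm{Reg}(s)=\sum_\ell\Big[\max_{s'_\ell}Q_\ell(s'_\ell,s_{-\ell})-Q_\ell(s)\Big].
$$
The *instability* $\varepsilon(M)$ is the infimum of all $\varepsilon\ge0$ such that every instance has a pure profile with $\mathrm{Reg}(s)\le\varepsilon R(s)$. Restricting to groups of at most $g$ members defines $\varepsilon_g(M)$.

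**Definition 3.4** (Attention horizon). For $\rho\ge1$, let $T(\rho)=\max\{j\ge1:j\le\rho\,w(j)\}$.

Since $w(j)/j$ is nonincreasing, $j\le\rho w(j)$ holds exactly when $j\le T(\rho)$. Under constant attention, $T(\rho)=\lfloor\rho K\rfloor$.

## 4. Lower Bounds

For an admissible reward, let $f(j)$ be the payment to each of $j$ creators with score $1$ when all others have score $0$. A welfare guarantee forces this payment to fall as a user becomes crowded.

**Lemma 4.1.** *If $M$ is admissible and $\mathrm{PoA}_1(M)\le\rho<\infty$, then $f(1)>0$ and $jf(j)\le\rho\,w(j)f(1)$ for all $j\in[n]$.*

A nonnegative function that falls quickly must bend. The rest of this section shows how groups exploit the bend. Proofs are in Appendix A.

### 4.1. Single-group

*Example* 1. Let $f(j)=1/j$, and take two equally likely users. Creator 2 is relevant to both. Creators 1 and 3 each choose one user to serve, and $\{1,2\}$ is a group. If the two choices agree, the group earns $5/6$ and creator 3 earns $1/6$. Otherwise they earn $3/4$ and $1/4$. The group wants to follow creator 3, who wants to escape, so there is no PNE.

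Very few rewards avoid such a chase.

**Theorem 4.2.** *Let $M$ be any reward. Suppose that a PNE exists in every instance whose groups are singletons apart from at most one pair. Then $M$ has one of the following forms.*

1. *Team: $M_i(\sigma)=A(\sigma_i)+h(\sigma)$, with the same $h$ for all $i$.*
2. *Pairwise: $M_i(\sigma)=A(\sigma_i)+\sum_{j\ne i}B(\sigma_i,\sigma_j)+h(\sigma_{-i})$, with $B$ symmetric and $A(0)=B(0,\cdot)=0$.*

*Conversely, an admissible reward of either form has a PNE in every instance, for every partition.*

**Corollary 4.3.** *An admissible reward satisfying the hypothesis of Theorem 4.2 has*
$$
\mathrm{PoA}_1(M)\ \ge\ \frac{n}{4w(n)}\ \ge\ \frac n{4K}.
$$
*The admissible reward $M_i(\sigma)=\sigma_i$ always has a PNE, and its PoA is at most $n/w(n)$.*

*Remark* 4.4. The condition on zero relevance cannot be dropped. Paying every creator $1/n$ of each user's utility makes all groups maximize $W$. This gives a PNE and, by Vetta's argument, PoA at most $2$. But it pays the same to all creators, whatever each of them produces.

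### 4.2. Multi-groups

Corollary 4.3 leaves open whether an efficient reward could have equilibria with negligible error. The following game rules this out.

**Definition 4.5** (Variance game). Fix $m\ge1$, a distribution $\mu$ on $\{1,\dots,\bar k\}$, and signs $\psi(k)\in\{\pm1\}$. Groups $\mathcal C_1$ and $\mathcal C_2$ each have $m$ active and $\bar k$ passive members. Their $i$-th active members choose signs $y_i$ and $z_i$, respectively. Every other creator has a single action.

A user is a triple $(k,\eta,\xi)$ with independent components: $k\sim\mu$, and $\eta\in\{\pm1\}$ and $\xi\in\{\pm1\}^m$ are uniform. The following creators have score $1$ for this user, and all others have score $0$:

- active member $i$ of $\mathcal C_1$, if $y_i=\xi_i$;
- active member $i$ of $\mathcal C_2$, if $z_i=\eta\xi_i$;
- the first $k$ passive members of $\mathcal C_1$ if $\eta=\psi(k)$, and of $\mathcal C_2$ otherwise.

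No action changes the mean number of creators competing for a user. Actions only move its variance between the users with $\eta=1$ and those with $\eta=-1$. Each group has passive members on one of these two sides. Wherever $f$ bends, the groups therefore disagree about where the variance should go, and either group can move all of it.

**Theorem 4.6** (Lower bound). *Let $M$ be admissible with $\mathrm{PoA}_1(M)\le\rho$. Put $T=T(4\rho)$ and assume $n\ge12T$. Then there is a variance game, with at most $6T$ members per group, in which every pure profile satisfies*
$$
\mathrm{Reg}(s)>\frac cT\,R(s).
$$
*In particular, at every pure profile some group can earn more than $1+c/T$ times its current utility.*

The assumption concerns only welfare at pure equilibria without groups. The hard instance has binary scores and at most two actions per creator. It is not a bandit game in the sense of Yu et al., because one action serves many users.

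## 5. A Nearly Optimal Reward and Its PoA

The lower bound suggests spreading the bend of $f$ as widely as welfare permits. Given $\rho\ge3$, put $T=T((\rho-1)/2)$ and $\tau_k=\max\{k,T\}$. Let $N_t(\sigma)=|\{j:\sigma_j\ge t\}|$, and define
$$
M^\rho_i(\sigma)=\int_0^{\sigma_i}f(N_t(\sigma))\,dt,
\qquad
f(j)=\sum_{k=1}^K(r_k-r_{k+1})\frac{\tau_k}{\tau_k+j}.
$$
Under constant attention this is simply $f(j)=T/(T+j)$. The reward is admissible. It does pay relevant creators who fall outside the top $K$.

**Theorem 5.1.** *For any attention scores, any $\rho\ge3$ and $T=T((\rho-1)/2)$, the following hold.*

1. $\mathrm{PoA}(M^\rho)\le\rho$.
2. $\varepsilon_1(M^\rho)=0$, *and* $\varepsilon_g(M^\rho)\le C(1+g/T)/T$ *for every* $g$.
3. $\varepsilon(M^\rho)\le C\log(2T)/T$.

The proof is in Appendix B. It starts from an equilibrium in which creators may split themselves between actions. Rounding that equilibrium once is not enough for our purpose, since a group with many actions can seek out the users whom the rounding left under-served. For item 3, we instead round, compute a new fractional equilibrium with a small bonus for staying put, and repeat. Each round halves the expected fractional mass and adds $O(1/T)$ relative regret.

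**Corollary 5.2** (Trade-off). *Assume constant attention, $\rho\ge3$ and $n\ge48\rho K$. Taking infima over admissible rewards with $\mathrm{PoA}(M)\le\rho$, we have*
$$
\frac c{\rho K}\le\inf_M\varepsilon(M)\le\frac{C\log(\rho K)}{\rho K},
\qquad
\inf_M\varepsilon_{24\rho K}(M)=\Theta\!\left(\frac1{\rho K}\right).
$$

This follows from Theorems 4.6 and 5.1, because $T(4\rho)\le4\rho K$ and $\rho K/6\le T((\rho-1)/2)\le\rho K/2$.

For example, let $K\ge2$ and let $n$ be large. At the guarantee $\rho=K+1$ of Yu et al., the best instability is $K^{-2}$, up to a factor $O(\log K)$. Improving the guarantee to $\rho=3$ raises it to $K^{-1}$, up to the same factor.

## 6. Conclusion

Hidden groups force admissible rewards to trade welfare against stability. Under constant attention, exact stability costs a PoA of order $n/K$. For $3\le\rho\le n/(48K)$, the best instability at PoA $\rho$ is $1/(\rho K)$ up to a logarithm.

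Two questions remain open. We do not know whether the logarithm is needed for unrestricted groups. We also do not know whether the upper bound can hold for each group separately; the lower bound already applies to that stronger requirement.

# Appendix

## A. Proofs for Section 4

Creators not mentioned in a construction have one action, with score $0$ for all users. User weights are normalized to sum to one.

### A.1. Proof for Lemma 4.1

Suppose $f(1)=0$. Let one creator choose between scores $0$ and $1$ for a single user. Choosing $0$ is a PNE with zero welfare, so $\mathrm{PoA}_1(M)=\infty$. Hence $f(1)>0$.

Now fix $j$ with $f(j)>0$. Each of $j$ creators serves, with score $1$, either a common user of weight $1$ or a private user of weight $f(j)/f(1)$. It is a PNE for all to choose the common user. Before normalization, this profile has welfare $w(j)$, while the private users would give $jf(j)/f(1)$. ∎

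### A.2. Proof for Theorem 4.2

For a function $F$ on $[0,1]^n$, let $\partial_iF(\sigma)=F(\sigma)-F(0,\sigma_{-i})$. These operators commute. Writing $\partial_S=\prod_{i\in S}\partial_i$, inclusion–exclusion gives
$$
F(\sigma)=\sum_{S\subseteq[n]}(\partial_SF)(\sigma_S,0).\tag{1}
$$
For a group $\mathcal C$, write $M_{\mathcal C}=\sum_{k\in\mathcal C}M_k$.

**Claim.** *Let $\mathcal C\ni i$ and $\mathcal C'\ni j$ be different groups of an allowed partition. The span of the vectors $(\partial_i\partial_jM_{\mathcal C}(\sigma),\ \partial_i\partial_jM_{\mathcal C'}(\sigma))$, for $\sigma\in[0,1]^n$, contains no vector whose coordinates have strictly opposite signs.*

To see this, let only $i$ and $j$ have a choice, namely signs $y$ and $z$. Given $\sigma$ and a sign $\theta$, create two users of equal weight, indexed by $\xi\in\{\pm1\}$. Creator $i$ has score $\sigma_i\mathbb I\{y=\xi\}$, creator $j$ has score $\sigma_j\mathbb I\{z=\theta\xi\}$, and every other creator $k$ has score $\sigma_k$.

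Together these users pay $\mathcal C$ a constant plus $\frac12\theta yz\,\partial_i\partial_jM_{\mathcal C}(\sigma)$, and likewise for $\mathcal C'$. By weighting such pairs of users, any nonzero vector in the span becomes, up to a positive factor, the pair of coefficients of $yz$. Opposite signs give matching pennies, which has no PNE. This proves the claim.

First take all groups to be singletons. If the vector at $\sigma$ is $(d,d')$, then exchanging $\sigma_i$ and $\sigma_j$ gives $(d',d)$. The span contains $(d-d',d'-d)$, so
$$
\partial_i\partial_jM_i=\partial_i\partial_jM_j\qquad(i\ne j).\tag{2}
$$

Next take $\mathcal C=\{1,2\}$, $\mathcal C'=\{3\}$, $i=1$ and $j=3$. The span is a proper subspace of $\mathbb R^2$. By (2), there is therefore $(\lambda,\lambda')\ne(0,0)$ with
$$
\lambda\,\partial_1\partial_3M_1=\lambda'\,\partial_1\partial_3M_2 .
$$
Applying $\partial_2$ and using (2) again gives $(\lambda-\lambda')\,\partial_1\partial_2\partial_3M_1=0$.

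**Case 1: $\lambda\ne\lambda'$.** By anonymity, $\partial_SM_i=0$ whenever $i\in S$ and $|S|\ge3$. Apply (1) to $M_i$. The sets not containing $i$ give $h(\sigma_{-i})=M_i(0,\sigma_{-i})$. The set $\{i\}$ gives $A(\sigma_i)$, and the sets $\{i,j\}$ give $B(\sigma_i,\sigma_j)$. By (2) and anonymity, $B$ is symmetric. This is the pairwise form.

**Case 2: $\lambda=\lambda'$.** By anonymity and (2), for $i\ne j$ the function $\partial_i\partial_jM_k$ does not depend on $k$. Hence (1) gives $M_1-M_2=\sum_kA_k(\sigma_k)$ for some functions $A_k$. Exchanging $\sigma_1$ and $\sigma_2$ negates the left side. Thus $M_1-M_2=A(\sigma_1)-A(\sigma_2)$ with $A=(A_1-A_2)/2$. By anonymity, $M_i-A(\sigma_i)$ does not depend on $i$. This is the team form.

For the converse, under a team reward any maximizer of
$$
\mathbb E_x\Big[h(\sigma)+\sum_\ell|\mathcal C_\ell|^{-1}\sum_{i\in\mathcal C_\ell}A(\sigma_i)\Big]
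$$
is a PNE. An admissible pairwise reward has $h=0$, and it has the exact potential
$$
\mathbb E_x\Big[\sum_iA(\sigma_i)+\sum_{i<j}\big(1+\mathbb I\{i,j\text{ share a group}\}\big)B(\sigma_i,\sigma_j)\Big].\qquad∎
$$

### A.3. Proof for Corollary 4.3

In the pairwise case, $f(j)=A(1)+(j-1)B(1,1)$. In the team case, $h(\sigma)=-A(0)$ whenever some score is zero, so $f(j)=A(1)-A(0)$ for $j<n$. In both cases $f$ is affine on $\{1,\dots,n-1\}$. Since $f(n-1)\ge0$, on this range
$$
f(j)\ge\frac{n-1-j}{n-2}f(1).
$$
At $j=\lfloor n/2\rfloor$ this gives $jf(j)\ge nf(1)/4$. Lemma 4.1 yields the lower bound.

Under $M_i=\sigma_i$, any maximizer of $R$ is a PNE, and every GCCE has $\mathbb ER=\max R$. Chebyshev's sum inequality gives $W\ge\frac{w(n)}nR$, and clearly $W\le R$. Hence the PoA is at most $n/w(n)$. ∎

### A.4. Proof for Theorem 4.6

Rescale $M$ so that $\max_jf(j)=1$, and put $F(j)=jf(j)\le j$. For a sequence $v$, define
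$$
Hv(j)=\tfrac12\big(v(j-1)+v(j+1)\big),\qquad\Delta^2=2(H-I),\qquad\Delta^4=(\Delta^2)^2.
$$
Extend $\mu$ by zero to all integers.

**Lemma A.1.** *In the variance game, let $\psi(k)$ be the sign of $(H^mf-f)(k+m)$, chosen arbitrarily at zeros. Then every pure profile has $R\le\bar k+m$ and*
$$
\mathrm{Reg}\ \ge\ \frac12\sum_kk\mu(k)\,\big|(H^mf-f)(k+m)\big|\ -\ \frac{(m-1)^2(\bar k+2m)}8\,\|\Delta^4\mu\|_1 .
$$

*Proof.* Let $N_1$ and $N_2$ count the relevant members of the two groups. Then
$$
N_1+N_2=k+m+\sum_i\xi_i\frac{y_i+\eta z_i}2,\qquad
N_1-N_2=\eta\psi(k)k+\sum_i\xi_i\frac{y_i-\eta z_i}2 .
$$
The two sums involve disjoint sets of indices. Given $(k,\eta)$, they are therefore independent and have mean zero. In particular, $R\le\mathbb E[N_1+N_2]\le\bar k+m$.

Let $t=|\{i:y_i=z_i\}|$. The first sum has $t$ nonzero terms if $\eta=1$, and $m-t$ otherwise. So $R=Q_1+Q_2$ and $D=Q_1-Q_2$ depend only on $t$:
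$$
R(t)=\tfrac12\sum_k\mu(k)\,(H^tF+H^{m-t}F)(k+m),
$$
$$
D(t)=\tfrac12\sum_kk\mu(k)\psi(k)\,(H^tf-H^{m-t}f)(k+m).
$$

Group 1 can unilaterally set $t=m$, and group 2 can set $t=0$. Since $R(0)=R(m)$ and $D(0)=-D(m)$,
$$
\mathrm{Reg}\ \ge\ Q_1(m)+Q_2(0)-R(t)\ =\ D(m)+R(m)-R(t).
$$
The term $D(m)$ is the first term in the lemma. The remainder is
$$
R(m)-R(t)=\tfrac12\sum_k\mu(k)\big[(H^t-I)(H^{m-t}-I)F\big](k+m),
$$
where
$$
(H^t-I)(H^{m-t}-I)=\tfrac14\Delta^4\sum_{0\le u<t}\ \sum_{0\le u'<m-t}H^{u+u'}.
$$
The double sum has $t(m-t)\le(m-1)^2$ terms. Move $\Delta^4$ onto $\mu$ by summation by parts. Only values of $F$ on $[1,\bar k+2m]$ occur, and they lie in $[0,\bar k+2m]$. This gives the second term. ∎

Put $\varepsilon=c_0/T$ for a small constant $c_0$. Suppose that every variance game with at most $6T$ members per group has a pure profile with $\mathrm{Reg}\le\varepsilon R$. All these games fit within $n\ge12T$ creators. We show that $f$ is nearly affine at every scale, and derive a contradiction.

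**Step 1: unit scale.** Apply Lemma A.1 with $m=1$ and $\mu$ the point mass at $\bar k=j-1$. It gives $\frac14(j-1)|\Delta^2f(j)|\le\varepsilon j$. Hence
$$
|\Delta^2f(j)|\le8\varepsilon\qquad(2\le j\le6T).\tag{3}
$$

**Step 2: scale $a$, for an integer $1\le a\le T$.** Take $m=\lceil a/2\rceil$, $\bar k=5a$ and $\mu(k)\propto\zeta(k/a)$. Here $\zeta(u)=u^4(5-u)^4$ on $[0,5]$, and $\zeta=0$ elsewhere.

The normalizing sum is $\Theta(a)$, so $k\mu(k)\ge c$ for $a/2\le k\le4a$. The function $\zeta$ has a Lipschitz third derivative on $\mathbb R$, so $\|\Delta^4\mu\|_1\le C/a^4$. Lemma A.1 therefore gives
$$
\sum_{a<j<4a}\big|(H^mf-f)(j)\big|\le C(\varepsilon a+1/a).\tag{4}
$$

For a sequence $v$, let $E_a(v)=2v(a)-3v(2a)+v(4a)$. This is $2a$ times the difference between the average increments of $v$ on $[2a,4a]$ and on $[a,2a]$. Hence
$$
|E_a(v)|\le2a\sum_{a<j<4a}|\Delta^2v(j)|.\tag{5}
$$
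With $v=f$, inequalities (3) and (5) give $|E_a(f)|\le48\varepsilon a^2$.

For a second bound, let $\tilde f=\frac1m\sum_{t=0}^{m-1}H^tf$. Then $\Delta^2\tilde f=\frac2m(H^mf-f)$, so (4) and (5) give $|E_a(\tilde f)|\le C(\varepsilon a+1/a)$. Also $H^tf-f=\frac12\sum_{u<t}H^u\Delta^2f$, so (3) gives $|\tilde f-f|\le4m\varepsilon$ on $[a,4a]$. Altogether,
$$
|E_a(f)|\le C\min\{\varepsilon a^2,\ \varepsilon a+1/a\}.\tag{6}
$$

**Step 3: summing over scales.** By Lemma 4.1 and $T=T(4\rho)$, we have $0\le f(j)<1/4$ for $T<j\le n$. So $f(a_0)=1$ for some $a_0\le T$. Put $a_i=2^ia_0$, and let $J$ be the first index with $a_J>T$. For $i\le J$, set $d_i=f(a_{i+1})-f(a_i)$.

For $i<J$ we have $E_{a_i}(f)=d_{i+1}-2d_i$, and so $2|d_i|\le|d_{i+1}|+|E_{a_i}(f)|$. Summing these inequalities gives
$$
\frac34\le f(a_0)-f(a_J)\le\sum_{i<J}|d_i|\le|d_J|+\sum_{i<J}|E_{a_i}(f)|.
$$
Here $|d_J|\le1/4$. Use the first bound in (6) when $a_i\le\varepsilon^{-1/3}$, and the second otherwise. The resulting sums are geometric, so
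$$
\tfrac12\le C(\varepsilon^{1/3}+\varepsilon T)\le C(c_0^{1/3}+c_0).
$$
This is false for a small enough absolute constant $c_0$.

Finally, $\mathrm{Reg}(s)>\varepsilon\sum_\ell Q_\ell(s)$ implies that some group has regret greater than $\varepsilon Q_\ell(s)$. ∎

## B. Proofs for Section 5

### B.1. Proof for Theorem 5.1, item 1

Put $\lambda=(\rho-1)/2\ge1$ and $\theta_k=r_k-r_{k+1}$. Then $\sum_k\theta_k=1$ and $w(j)=\sum_k\theta_k\min\{j,k\}$. We claim that
$$
w(j)/2\le jf(j)\le\lambda w(j).\tag{7}
$$
Indeed, $j\tau/(\tau+j)$ lies between $\frac12\min\{j,\tau\}$ and $\min\{j,\tau\}$. This gives the left inequality, and also $jf(j)\le\sum_k\theta_k\min\{j,\tau_k\}$. For $j\le T$ the last sum equals $j\le\lambda w(j)$. For $j>T$ it equals $T+w(j)-w(T)\le\lambda w(j)$.

A user's utility is $\int_0^1w(N_t)\,dt$, so (7) gives $R\le\lambda W$.

Fix profiles $s$ and $s^*$, a user and a level $t$. Let $N$ and $N^*$ be the two values of $N_t$. When a group deviates from $s$ to $s^*$, at most $N+N^*$ creators reach level $t$. By (7), each of its members at that level receives at least $w(N+N^*)/(2(N+N^*))$. If $N^*>0$, the sum over groups is at least
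$$
\frac{N^*w(N+N^*)}{2(N+N^*)}\ge\frac{w(N^*)-w(N)}2 .
$$
If $N^*=0$, the right side is a trivial lower bound. Hence $\sum_\ell Q_\ell(s^*_\ell,s_{-\ell})\ge\frac12(W(s^*)-W(s))$. At a GCCE this yields $\lambda\,\mathbb EW\ge\frac12(W(s^*)-\mathbb EW)$, that is, $W(s^*)\le\rho\,\mathbb EW$. ∎

### B.2. A fractional game

For each user $x$, cut $(0,1]$ at the finitely many scores that occur. For each resulting interval $I$ and each $k\le K$, create a *resource* $e$. Give it the weight $\omega_e=\Pr[x]\,|I|\,\theta_k\tau_k$ and the integer parameter $\tau_e=\tau_k\ge T$. An action *contains* $e$ if its score for $x$ is at least $\sup I$.

A *fractional profile* $y$ gives each creator a distribution $y_i$ over her actions. Pure profiles are a special case. Define
$$
a_{\ell e}=\sum_{i\in\mathcal C_\ell}\Pr_{o\sim y_i}[e\in o],\quad
N_e=\sum_\ell a_{\ell e},\quad
X_e=\tau_e+N_e,\quad
\alpha_{\ell e}=\frac{a_{\ell e}}{X_e}.
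$$
On pure profiles, $Q_\ell=\sum_e\omega_e\alpha_{\ell e}$. We extend $Q_\ell$ and $R$ to fractional profiles by this formula, and put $R^*=\max_yR(y)$. We omit $e$ when it is fixed. Inner products and Euclidean norms are taken over groups. We write $s\sim y$ for independent rounding.

**Lemma B.1.** *We have $\varepsilon_1(M^\rho)=0$ and $\varepsilon(M^\rho)\le1$. Moreover, if some pure profile has $\mathrm{Reg}\le\delta R^*$, then some pure profile has $\mathrm{Reg}\le8\delta R$.*

*Proof.* Individual creators play a congestion game, which has a PNE $s$ (Rosenthal, 1973). Suppose that a group changes its load on a resource from $a$ to $a'$. By considering $a'>a$ and $a'\le a$ separately, its new share satisfies
$$
\frac{a'}{X-a+a'}\le\frac{a'}{X+1}+\frac aX .
$$
The weighted sum of the first terms is at most the total that its members would earn by deviating one at a time. That total is at most $Q_\ell(s)$. Hence $\mathrm{Reg}(s)\le R(s)$.

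For any pure $s$ and $s^*$,
$$
\sum_\ell Q_\ell(s^*_\ell,s_{-\ell})\ge\sum_e\frac{\omega_eN^*_e}{\tau_e+N^*_e+N_e}\ge R(s^*)-R(s).
$$
So $R(s^*)\le2R(s)+\mathrm{Reg}(s)$. Now let $s^*\sim y$. Conditioning on each creator's use of $e$ and applying Jensen's inequality gives
$$
\mathbb ER(s^*)\ge\sum_e\frac{\omega_eN_e(y)}{X_e(y)+1}\ge\frac{R(y)}2.
$$
Therefore $R^*\le4R(s)+2\,\mathrm{Reg}(s)$. This proves the last statement for $\delta\le1/4$. For larger $\delta$, use the profile from the first paragraph. ∎

We may thus assume that $T$ exceeds a large constant, and measure regret against $R^*$.

The derivative of a group's share with respect to its own load is
$$
\gamma_{\ell e}=\frac{1-\alpha_{\ell e}}{X_e}\ \ge\ \frac{\tau_e}{X_e^2}.\tag{8}
$$
For $i\in\mathcal C_\ell$ and an action $o$, define
$$
v_i(o;y)=\sum_{e\in o}\omega_e\gamma_{\ell e},\qquad V_i(y)=\max_ov_i(o;y),
$$
$$
G(y)=\sum_i\Big(V_i(y)-\mathbb E_{o\sim y_i}v_i(o;y)\Big).
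$$
Then
$$
\sum_iV_i(y)=G(y)+R(y)-\sum_e\omega_e\|\alpha_e\|^2\le G(y)+R^*.\tag{9}
$$

We use the following consequence of Kakutani's fixed-point theorem. If every action has a value that is continuous in $y$, then there is a $y$ in which each creator uses only actions of maximal value. In particular, some $y$ has $G(y)=0$.

### B.3. Proof for Theorem 5.1, item 2

Fix $y$ with $G(y)=0$, and let $a,N,X,v_i,V_i$ refer to $y$. For another profile, write $\hat a$ and $\hat N$ for its loads, and $Y=\tau+\hat N$. Put $\Gamma=1+g/T$ and $h_e=Y/X-1-\ln(Y/X)$. Elementary calculus gives
$$
h\le\frac{(Y-X)^2}{XY},\qquad h\ge\frac{(Y/X-1)^2}8\ \text{ if }Y\le2X,\qquad h\ge\frac Y{7X}\ \text{ if }Y>2X.\tag{10}
$$
In particular, $\hat N/X\le2\hat N/Y+7h$.

Let $\Theta=\sum_e\omega_e\big[\ln Y-\|\hat a\|^2/(2X^2)\big]$. Expanding around $y$ gives
$$
\Theta(y)-\Theta(s)=\sum_i\big(V_i-v_i(s_i)\big)+\sum_e\omega_e\Big[h_e+\frac{\|\hat a-a\|^2}{2X^2}\Big].
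$$
For $s\sim y$, the first sum vanishes and $\mathbb E(Y-X)^2=\mathbb E\|\hat a-a\|^2\le N$. The right side therefore has mean at most $2R^*/T$.

Choose a pure $s$ maximizing $\Theta+\sum_e\omega_e\hat N/(2X^2)$. Comparing it with the random profile gives
$$
\sum_e\omega_eh_e\le\frac{2R^*}T+\frac1{2T}\sum_e\omega_e\Big(\frac{2\hat N}Y+7h_e\Big).
$$
For $T\ge7$, it follows that
$$
\sum_e\omega_e\Big(h_e+\frac{\hat N}{Y^2}+\frac{\hat N}{X^2}\Big)\le\frac{CR^*}T.\tag{11}
$$

Adding a member of group $\ell$ to $e$ raises the objective by $\omega_e\pi_{\ell e}$, where $\pi_{\ell e}=\ln(1+1/Y)-\hat a_\ell/X^2$. Removing one lowers it by at most $\omega_e(\pi_{\ell e}+3/Y^2+1/X^2)$.

Consider a deviation of group $\ell$ that changes its loads by integers $z_{\ell e}\le g$. No member can raise the objective by making her part of this deviation alone. Summing over the members gives
$$
\sum_e\omega_e\pi_{\ell e}z_{\ell e}\le\sum_e\omega_e\hat a_{\ell e}(3/Y^2+1/X^2).
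$$
With $b=Y-\hat a_\ell$, the group's share of $e$ changes by $bz/(Y(Y+z))$. Let $E_\ell$ be this change minus $\pi_\ell z$. By (11), it suffices to prove on each resource that
$$
\sum_\ell E_\ell\le C\Gamma(\hat N/Y^2+h).\tag{12}
$$

If $\hat a_\ell=0$, then $z$ is a nonnegative integer and $E_\ell=z/(Y+z)-z\ln(1+1/Y)\le0$. At most $\hat N$ groups remain. For each of them $b/(Y+z)\ge1/\Gamma$, so
$$
E_\ell\le\vartheta_\ell z-\frac{z^2}{\Gamma Y^2},\qquad
\vartheta_\ell=\Big[\frac1Y-\ln\Big(1+\frac1Y\Big)\Big]+\hat a_\ell\Big(\frac1{X^2}-\frac1{Y^2}\Big).
$$
The square bracket lies in $[0,1/Y^2]$.

If $Y\le2X$, maximizing over $z$ gives
$$
E_\ell\le\frac\Gamma2\Big[\frac1{Y^2}+\frac{\hat a_\ell^2}{Y^2}\Big(\frac{Y^2}{X^2}-1\Big)^2\Big].
$$
If $Y>2X$, then $0\le\vartheta_\ell\le\hat a_\ell/X^2$, so $\sum_\ell E_\ell\le gY/X^2\le\Gamma Y/X$. In both cases (10) yields (12). Thus $\mathrm{Reg}(s)\le C\Gamma R^*/T$, and Lemma B.1 completes the proof. ∎

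### B.4. Proof for Theorem 5.1, item 3

We first bound the effect of rounding on one resource.

**Lemma B.2.** *Let $\hat a\ge0$ be a random load vector with independent coordinates, means $a_\ell$ and variances $\nu_\ell$. Then*
$$
\mathbb E\sup_{a'\ge0}\big\langle a'-\hat a,\ \gamma(a')-\gamma(a)\big\rangle\le\frac{100}\tau\sum_\ell\nu_\ell\gamma_\ell(a).
$$

*Proof.* Use primes for quantities at $a'$. Put $\xi=a-\hat a$ and
$$
\kappa=1-\langle\alpha,\alpha'\rangle,\qquad d=\frac{(X-X')^2}{XX'},
$$
$$
S=\sum_\ell\xi_\ell(1-\alpha_\ell),\qquad S'=\sum_\ell\xi_\ell(1-\alpha'_\ell).
$$
Let $P=S^2/(\tau X)+\|\xi\|^2/X^2$, which does not depend on $a'$. Independence and (8) give $\mathbb EP\le\frac2\tau\sum_\ell\nu_\ell\gamma_\ell$. It suffices to show that the inner product $J$ in the lemma is at most $50P$.

We have $\kappa\ge\tau/X$, $\|\alpha-\alpha'\|^2\le2\kappa$ and $S'=S+\langle\xi,\alpha-\alpha'\rangle$. By Cauchy–Schwarz,
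$$
\frac{S'^2}{\kappa X^2}\le4P.\tag{13}
$$
Also $\langle a,\gamma\rangle=1-\tau/X-\|\alpha\|^2$ and $\langle a',\gamma\rangle=(\kappa X'-\tau)/X$, and symmetrically for $\gamma'$. These identities give
$$
J=\Big[S'\Big(\frac1{X'}-\frac1X\Big)-\kappa d\Big]+\Big[\frac{\langle\xi,\alpha-\alpha'\rangle}X-\|\alpha-\alpha'\|^2\Big].
$$
The second bracket is at most $P/4$.

**Case 1: $X'\ge X/2$.** The first bracket is at most $S'^2/(4\kappa XX')\le2P$, by (13).

**Case 2: $X'<X/2$ and $S'\le\kappa X/2$.** Here $0\le1/X'-1/X\le2d/X$, so the first bracket is nonpositive.

**Case 3: $S'>\kappa X/2$.** Now (13) gives $\kappa\le16P$. Dropping nonpositive terms from the definition of $J$,
$$
J\le\langle a',\gamma'\rangle+\langle\hat a,\gamma\rangle\le2\kappa+\frac{|S|}X\le3\kappa+\frac{S^2}{4\kappa X^2}\le50P.\qquad∎
$$

Call a pair $(y,s)$ *anchored* if $s$ is pure and each $y_i$ is supported on $s_i$ and the maximizers of $v_i(\cdot;y)$. Its fractional mass is
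$$
D(y,s)=\sum_i\big(1-y_i(s_i)\big)V_i(y).
$$
For $\hat s\sim y$, let $\bar\nu_{\ell e}=\sum_{i\in\mathcal C_\ell}\Pr[e\in\hat s_i\triangle s_i]$. This quantity bounds both the variance of $a_{\ell e}(\hat s)$ and $|a_{\ell e}(y)-a_{\ell e}(s)|$. Any two actions of creator $i$ have total value at most $2V_i$, so
$$
\sum_{e,\ell}\omega_e\gamma_{\ell e}(y)\,\bar\nu_{\ell e}\le2D(y,s).\tag{14}
$$

**Lemma B.3.** *For large $T$, some anchored pair has $G+D\le CR^*\log T/T$.*

*Proof.* Start with $G(y)=0$ and any $s$. This pair is anchored, and $D\le R^*$ by (9). Put $\eta=400/T$.

Given an anchored pair $(y,s)$, draw $s'\sim y$ and set $z_i=V_i(y)-v_i(s'_i;y)$. By Kakutani's theorem, choose $y'$ so that each $y'_i$ is supported on maximizers of
$$
o\ \mapsto\ v_i(o;y')+\mathbb I\{o=s'_i\}\big(z_i+\eta V_i(y')\big).
$$
The bonus is nonnegative, so $(y',s')$ is anchored. By (9), $G(y')\le\sum_iz_i+\eta(G(y')+R^*)$. Since $\mathbb E\sum_iz_i=G(y)$,
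$$
\mathbb E\,[G(y')+R^*]\le\frac{G(y)+R^*}{1-\eta}.
$$

Every action $o\ne s'_i$ in the support of $y'_i$ satisfies
$$
v_i(o;y')-v_i(s'_i;y')\ge v_i(o;y)-v_i(s'_i;y)+\eta V_i(y').
$$
Multiply by $y'_i(o)$ and sum over $i$ and $o\ne s'_i$. This gives
$$
\eta D(y',s')\le\sum_e\omega_e\big\langle a_e(y')-a_e(s'),\ \gamma_e(y')-\gamma_e(y)\big\rangle.
$$
By Lemma B.2 and (14), the right side has mean at most $200D(y,s)/T$. Hence $\mathbb ED(y',s')\le D(y,s)/2$.

Repeat for $k=\lceil\log_2T\rceil$ rounds. For large $T$ we have $\eta k\le1/2$. At the end, $\mathbb ED\le R^*/T$ and $\mathbb EG\le((1-\eta)^{-k}-1)R^*\le2\eta kR^*$. Choose an outcome in which $G+D$ is at most its mean. ∎

**Lemma B.4.** *Let $T\ge4$. For every anchored pair $(y,s)$, some pure profile has $\mathrm{Reg}\le C(G+D+R^*/T)$.*

*Proof.* Let $a,X,\alpha,\gamma,v_i,V_i$ refer to $y$. For a pure profile $\hat s$, write $\hat a$ for its loads, $Y=\tau+\sum_\ell\hat a_\ell$ and $\hat\alpha=\hat a/Y$. Define
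$$
\phi_e(t)=(1/t-1/X_e)^+,\qquad\Phi_e(Y)=\sum_{j\ge1}\phi_e(Y+j).
$$
We will choose $\hat s$ to minimize
$$
\Psi(\hat s)=\sum_{i:\hat s_i\ne s_i}\big(V_i-v_i(\hat s_i)+V_i/T\big)+\sum_e\omega_e\Phi_e(Y_e).
$$

**Step 1: the minimum is small.** For this step, let $\hat s\sim y$. The pair is anchored, so the first sum has mean $D/T$.

On a fixed resource, let $q_i$ be the probability that $i$ uses it, and let $Y_i$ be $Y$ without her contribution. Since $\Phi(Y)\le(X-Y)^2/(XY)$ and $\mathbb EY=X$,
$$
\mathbb E\Phi(Y)\le\mathbb E\frac{X-Y}Y=\sum_iq_i(1-q_i)\,\mathbb E\frac1{Y_i(Y_i+1)}.
$$
The variable $Y_i-1$ is a sum of independent Bernoulli variables, and its mean is at least $X-2$. Therefore
$$
\mathbb E\frac1{Y_i(Y_i+1)}=\int_0^1t\,\mathbb E(1-t)^{Y_i-1}dt\le\int_0^\infty te^{-t(X-2)}dt\le\frac4{X^2}.
$$
By (8) and (14), $\mathbb E\Psi\le9D/T$.

From now on $\hat s$ is a minimizer. All terms of $\Psi$ are nonnegative, so
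$$
\sum_{i:\hat s_i\ne s_i}V_i\le9D,\qquad\sum_e\omega_e\Phi_e(Y_e)\le9D/T.\tag{15}
$$

**Step 2: the minimizer is close to $y$.** On each resource, put
$$
\Lambda=\sum_\ell\gamma_\ell|\hat a_\ell-a_\ell|,\qquad u=(1-Y/X)^+,\qquad Z=\sum_\ell(\hat\alpha_\ell-\alpha_\ell)^+ .
$$
Compare both $\hat s$ and $y$ with $s$. Then (14) and (15) give $\sum_e\omega_e\Lambda_e\le20D$.

If all $\alpha_\ell\le1/2$, then $u\le2\Lambda$. Each other resource contributes at least $\omega_e/2$ to $R(y)$, so these resources have total weight at most $2R^*$. For them we use
$$
\Phi(Y)\ge\int_{Y+1}^\infty\phi(t)\,dt\ge\tfrac12\big((u-1/T)^+\big)^2,
$$
which implies $u\le2/T+T\Phi(Y)$.

To bound $Z$, put $\delta=\hat a-a$. Then $\hat\alpha_\ell-\alpha_\ell=(\delta_\ell-\alpha_\ell\sum_k\delta_k)/Y$, so
$$
Z\le\frac2Y\sum_k(1-\alpha_k)|\delta_k|=\frac{2X\Lambda}Y.
$$
Thus $Z\le4\Lambda$ if $Y\ge X/2$. Otherwise $Z\le1\le2u$. Combining these bounds with (15),
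$$
\sum_e\omega_e(u_e+Z_e)\le C(D+R^*/T).\tag{16}
$$

**Step 3: deviations gain little.** Define prices $\pi_{\ell e}=\gamma_{\ell e}+\phi_e(Y_e)$, and let $b=Y-\hat a_\ell$. Checking $Y\ge X$ and $Y<X$ separately gives $\pi_\ell Y\ge1-\alpha_\ell$. Hence $\pi_\ell b\ge(1-\max\{\alpha_\ell,\hat\alpha_\ell\})^2$. For every new load $z\ge0$, it follows that
$$
\frac z{z+b}\le\pi_\ell z+\Big(\big(1-\sqrt{\pi_\ell b}\big)^+\Big)^2\le\pi_\ell z+\alpha_\ell^2+2(\hat\alpha_\ell-\alpha_\ell)^+.\tag{17}
$$

Moving one creator $i\in\mathcal C_\ell$ to an action $o$ cannot lower $\Psi$. Since $\phi$ is nonincreasing, this gives
$$
\sum_{e\in o}\omega_e\big(\gamma_{\ell e}+\phi_e(Y_e+1)\big)\le(1+1/T)V_i+\sum_{e\in\hat s_i}\omega_e\phi_e(Y_e).\tag{18}
$$

We have $\gamma_\ell+\phi(Y+1)\ge(1-2/T)\pi_\ell$. This is immediate if $Y\ge X$. If $Y<X$, then $\phi(Y)-\phi(Y+1)\le1/Y^2$, while (8) and $\tau\le Y$ give
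$$
\pi_\ell\ge\tau\Big(\frac1{X^2}+\frac1{Y^2}-\frac1{XY}\Big)\ge\frac T{2Y^2}.
$$

Let $o_i$ be creator $i$'s action in her group's best response to $\hat s$. Sum (18) over all creators and use $Y\phi(Y)=u$. For $T\ge4$ we obtain
$$
\sum_\ell\sum_{i\in\mathcal C_\ell}\sum_{e\in o_i}\omega_e\pi_{\ell e}\le(1+6/T)\sum_iV_i+2\sum_e\omega_eu_e .
$$
By (17) and (9), the groups' best-response utilities therefore sum to at most
$$
R(y)+G+\frac6T(G+R^*)+2\sum_e\omega_e(u_e+Z_e).
$$
Finally,
$$
R(y)-R(\hat s)=\sum_e\omega_e\tau_e\Big(\frac1{Y_e}-\frac1{X_e}\Big)\le\sum_e\omega_eu_e .
$$
Subtracting $R(\hat s)$ and applying (16) proves the lemma. ∎

Lemmas B.3 and B.4 give a pure profile with $\mathrm{Reg}\le CR^*\log T/T$ for large $T$. Lemma B.1 converts this into item 3, and it also covers bounded $T$. ∎
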